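# How fast can an Adaptive Langevin Algorithm learn from its own trajectory?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adaptive Langevin algorithms that learn their proposal covariance from the states they have visited. The covariance is updated after windows longer than the dimension $d$, and within a window the step size may respond to acceptances. For Gaussian targets of condition number at most $\kappa$, we prove that the optimal number of iterations is $d^{4/3}\log\kappa$, up to powers of $\log(d\log\kappa)$. For random walk proposals it is $d^2\log\kappa$.

The upper bound is attained by a rule based on lagged increments, restarted in each window from a point in the bulk. It extends to smooth strongly log-concave targets that are well conditioned after an unknown linear transformation.

The usual rule, which takes the sample covariance of the last window, is not optimal. On a Gaussian target with $\kappa=d^2$, and with step sizes in the stable range, it needs at least $d^{3/2}$ iterations for every schedule of windows, and at least $d^2$ for geometrically growing windows, up to logarithms.

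## 1 Introduction

A Metropolis-Hastings algorithm samples from a target density $\pi\propto e^{-U}$ on $\mathbb R^d$ by proposing moves and accepting or rejecting them. Its speed depends on the proposal, and a good proposal depends on features of $\pi$ that are not known in advance. Adaptive algorithms estimate these features during the run. We ask how long the estimation must take.

### 1.1 Metropolis-Adjusted Langevin Algorithms (MALA)

Given a step size $h>0$ and a positive definite matrix $\Gamma$, put $S=h\Gamma$. From the state $x$, MALA proposes

$$y=x-\tfrac12S\nabla U(x)+S^{1/2}\xi,\qquad \xi\sim N(0,I). \tag{1}$$

If $q$ is the proposal density, the move is accepted with probability

$$\alpha=\min(1,e^R),\qquad R=R(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$

Omitting the gradient in (1) gives Random Walk Metropolis (RWM). Both constructions commute with linear changes of variable.

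Let $\Sigma$ be the covariance of $\pi$, and let $\operatorname{cond}(\Gamma)$ be the ratio of the extreme eigenvalues of $\Sigma^{-1}\Gamma$. For regular product targets and $\Gamma\propto\Sigma$, MALA decorrelates in order $d^{1/3}$ steps and RWM in order $d$ steps [16]. These figures do not count the cost of finding $\Gamma$.

### 1.2 Learning the proposal covariance

Marshall and Roberts [13] divide the run into windows. They tune $h$ from recent acceptances, and at the end of each window they replace $\Gamma$ by a regularised sample covariance of that window. They require windows longer than $d$, and recommend lengths growing geometrically from $d(d-1)/2$. Their algorithm belongs to the following class.

**Algorithm 1** (Windowed adaptive Langevin MCMC). Fix a state $x_0$, a matrix $\Gamma_0$, and window lengths $m_1,\dots,m_J>d$ with total $n$. For $i=1,\dots,J$:

1. Continue from the current state, or restart from $x_0$.
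2. Perform $m_i$ MALA iterations with the matrix $\Gamma_{i-1}$. Each step size may depend on the history before the window, on which proposals have been accepted so far, and on independent random inputs. Step size $0$ means staying put, and counts as a rejection.
3. Compute $\Gamma_i$ from the history.

We speak of a *trajectory rule* if all these choices are functions of the visited states and of independent random inputs, and do not otherwise involve $\pi$.

The theory in [13], like that in [2, 8, 17], is asymptotic. It does not say how many windows are needed, how long they should be, or whether $\Gamma_i$ comes to resemble $\Sigma$, although the simulations in [13] show fast learning.

Finite-time results are more recent. Kook and Zhang [11] and Hird, Maire and Negrea [9] estimate $\Sigma$ from a fixed kernel, at a cost governed by the mixing of that kernel. For an untuned kernel this cost is polynomial in the condition number $\kappa$.

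The closest work is that of Hofgard and Lindsey [10]. They obtain a preconditioner with $\tilde O(d^{4/3}\log\kappa)$ queries, assuming only the first part of our Condition 2.1. Their method samples from a sequence of modified targets, so that the sampler mixes at every stage. They point out that the multistage adaptation used in practice, which runs on $\pi$ itself, lacks such an analysis. Our upper bound reaches the same order for adaptation on $\pi$, where the early windows are far from mixing. We know of no earlier lower bounds of the kind proved here.

In this paper we determine the optimal cost of Algorithm 1 over all trajectory rules for Gaussian targets, up to logarithms. We give a rule that attains it, also for a class of non-Gaussian targets. We then show that the sample covariance misses it by a power of $d$.

The restriction to trajectory rules matters for the lower bounds. A rule that reads gradient values, as in [21], is not covered: $d+1$ such values determine a Gaussian target. Our results concern learning from the chain, and are not statements about oracle complexity.

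## 2 Main results

Matrix inequalities are in the positive semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

### 2.1 Description of the algorithm

**Condition 2.1.** $U\in C^4(\mathbb R^d)$, and there is a constant $\beta\ge1$ such that, after some invertible linear change of variables, the following hold everywhere:

1. $\beta^{-1}I\le\nabla^2U\le I$;
2. $\|\nabla^3U[v]\|_F\le\beta|v|$ for all $v$;
3. $|\sum_{ijkl}\partial_{ijkl}U\,S_{ij}S_{kl}|\le\beta d\|S\|^2$ for all $S\ge0$.

The change of variables is not known to the algorithm. The second part is the smoothness assumption of [4]. Gaussian targets have $\beta=1$.

More generally, the condition covers integrable densities with

$$U(x)=\tfrac12x^TQx+\sum_jf_j(a_j\cdot x),$$

where $Q\ge0$, $0<c\le f_j''\le C$ and $|f_j'''|,|f_j''''|\le C$. Here $\beta$ depends only on $c$ and $C$, as one sees in coordinates where $Q+\sum_j a_ja_j^T$ is a multiple of $I$. This includes linear images of smooth product densities, and regression posteriors of this form with arbitrary design.

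**Algorithm 2** (Lagged increments). Fix $h>0$, a lag $k$ and a number of blocks $B$. Run Algorithm 1 with windows of length $m=kB$, as follows.

1. At each iteration draw $t$ uniformly from $[-1,1]$ and use the step size $h\max(t,0)$.
2. If $X_0,\dots,X_m$ are the states of window $i$, put $Z_b=X_{bk}-X_{(b-1)k}$ and

$$\Gamma_i=\frac1{2B}\sum_{b=1}^BZ_bZ_b^T .$$

If this matrix is singular, keep $\Gamma_{i-1}$.

Random step sizes are studied in [7, 15]. We use them because a step size suited to stationarity can be too large in the transient phase [5].

**Theorem 2.2.** *For each $\beta$ there are constants $C$ and $d_0$ with the following property. Suppose that $d\ge d_0$, that Condition 2.1 holds, that $U(x_0)\le\min U+\beta d$, and that $\Sigma/\kappa\le\Gamma_0\le\Sigma$ for some $\kappa\ge2$. Put*

$$J=\lceil\log_2\kappa\rceil+1,\qquad L=20\log(dJ),$$

*and let $D=5dL$ if every window restarts from $x_0$, and $D=5JdL$ otherwise.*

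*Then there are $h,k,B$, depending only on $\beta,d,\kappa$ and $D$, with $kB\le CD^{4/3}L^{2/3}$, such that Algorithm 2 satisfies*

$$\mathbb P\big(C^{-1}\Sigma\le\Gamma_J\le C\Sigma\big)\ge1-1/d,$$

*and the law of its final state is within $1/d$ of $\pi$ in total variation. The same holds for RWM proposals with $kB\le CD^2$.*

The total number of Langevin iterations is therefore $O(d^{4/3}L^2\log\kappa)$ with restarts, and $O(d^{4/3}L^2(\log\kappa)^{7/3})$ for a single uninterrupted chain.

### 2.2 Lower bounds

Say that a trajectory rule *succeeds* for $(d,\kappa)$ if, started from $x_0=0$, it achieves $\operatorname{cond}(\Gamma_J)\le\kappa^{1/4}$ with probability at least $1/2$ for every target $N(0,\Sigma)$ with $I\le\Sigma\le\kappa I$.

**Theorem 2.3.** *Let $d\ge2$ and $\kappa\ge2^{16}$. Every trajectory rule for Algorithm 1 that succeeds has*

$$n(\log n)^2\ge c\,d^{4/3}\log\kappa .$$

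*With RWM proposals, success requires $n\ge c\,d^2\log\kappa$, even if windows of any length are allowed. Here $c>0$ is universal.*

The two theorems combine as follows.

**Corollary 2.4.** *For all sufficiently large $d$ and $\kappa$, the least $n$ for which some trajectory rule succeeds lies between*

$$cL^{-2}d^{4/3}\log\kappa\quad\text{and}\quad CL^2d^{4/3}\log\kappa .$$

*For RWM it lies between $cd^2\log\kappa$ and $CL^2d^2\log\kappa$.*

Our last result concerns the covariance update of [13], without its truncation of large samples. We assume $h\Gamma\le b\Sigma$ with $b<4$, which is the stability restriction that [13] imposes in the Gaussian case.

**Theorem 2.5.** *Fix $b\in(0,4)$. There are $c>0$ and $d_0$, depending only on $b$, such that the following holds for $d\ge d_0$. Run Algorithm 1 on $N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1,d^2,\dots,d^2)$, $x_0=0$ and $\Gamma_0=I$. Let $\Gamma_i$ be a positive multiple of $\hat C_i+\lambda I$, where $\hat C_i$ is the sample covariance of window $i$ and $\lambda>0$ is arbitrary. Suppose that the step sizes, which may use knowledge of $\Sigma$, always satisfy $h\Gamma\le b\Sigma$. If*

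$$\sum_{i=1}^J\sqrt{m_i}\le\frac{cd}{\log d}, \tag{2}$$

*then $\operatorname{cond}(\Gamma_J)\ge(cd/\log d)^2$ with probability at least $1-1/d$.*

Since $\operatorname{cond}(\Gamma_0)=d^2$, the condition number has then barely improved. Condition (2) holds for every schedule with $n\le cd^{3/2}/\log d$, because $m_i>d$. By Cauchy-Schwarz it also holds when $nJ\le(cd/\log d)^2$. So windows that grow by a fixed factor need at least order $d^2/(\log d)^3$ iterations, however short the first one is. Up to logarithms, this is no better than Theorem 2.2 achieves with RWM.

## 3 Convergence of the lagged-increment algorithm

We show that the increments $Z_b$ have second moment at most of order $\Sigma$, and at least of order $(\Sigma^{-1}+(kS)^{-1})^{-1}$, whether or not the chain mixes. The lower bound adapts the block small-ball method used for linear systems in [19].

Take $\min U=0$, and call the coordinates of Condition 2.1 *standard*. In them, $\pi$ and its conditional distributions on affine subspaces satisfy the Poincaré inequality $\operatorname{Var}f\le\beta\,\mathbb E|\nabla f|^2$ [3]. With the Cramér-Rao inequality this gives $I\le\Sigma\le\beta I$. In this section constants depend only on $\beta$, and $d$ is large.

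Define $s$ and $\varepsilon$ by

$$\varepsilon=(s^3D)^{1/2}=c_*/L,$$

where $c_*$ is a small constant. Consider one window, started at $x_*$, and assume that in standard coordinates

$$S=h\Gamma\le sI,\qquad U(x_*)\le D-4dL,\qquad 1/s\le k\le e^L. \tag{3}$$

Unless stated otherwise we use *proposal coordinates*, in which $S=I$. Write $g=\nabla U$ and $H=\nabla^2U$. Let

$$K=\{x:U(x)\le D,\ |x-x_*|\le e^L\},$$

and let $K^+$ be the closed $1$-neighbourhood of $K$. Both sets are convex. Condition 2.1 and the inequality $|g|^2\le2sU$ give

$$0\le H\le sI,\quad\|\nabla^3U[v]\|_F\le\beta s^{3/2}|v|,\quad|\Delta^2U|\le\beta s^2d,\quad\sup_{K^+}|g|\le C\sqrt{sD}. \tag{4}$$

### 3.1 One step

For $t\in(0,1]$ the proposal is $y=x-tg(x)/2+\sqrt t\,\xi$. Denote its law by $Q_t(x,\cdot)$ and its log acceptance ratio by $R_t$. Put $\mu_t(x)=\mathbb E R_t(x,y)$.

**Lemma 3.1.** *For $x\in K^+$ and $t\in(0,1]$,*

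$$\mathbb P(|R_t-\mu_t(x)|>CL\varepsilon)\le e^{-L},\qquad|\nabla\mu_t(x)|\le C\varepsilon,\qquad|\partial_t\mu_t(x)|\le Cs^2D,$$

*and $\mu_t(x)\to0$ as $t\to0$.*

*Proof.* See Appendix A. □

Now add an auxiliary point $z\sim N((x+y)/2,\,tI/4)$, which plays a role like that of the auxiliary variable in [12]. Let $\nu_t$ be the joint law of $(x,y,z)$ with $x\sim\pi$, weighted by $\alpha$. By reversibility, $\nu_t$ is symmetric in $x$ and $y$.

**Lemma 3.2** (Splitting). *If $\varphi$ is $1$-Lipschitz, there is a function $F$ such that*

$$\varphi(y)-\varphi(x)=F(x,y,z)-F(y,x,z),$$

*and $\mathbb E[e^{\theta F(x,y,z)}\mid x]\le e^{\theta^2/2}$ under the proposal, for all real $\theta$.*

*Proof.* Write $z=(x+y)/2+\sqrt t\,\xi'/2$ with $\xi'$ an independent standard Gaussian. Then

$$z=x-tg(x)/4+\sqrt t(\xi+\xi')/2,\qquad y-z=-tg(x)/4+\sqrt t(\xi-\xi')/2 .$$

So, given $(x,z)$, the law of $y$ is $N(z-tg(x)/4,\,tI/2)$.

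Put $T_z\psi(x)=\mathbb E[\psi(y)\mid x,z]$. This operator multiplies Lipschitz constants by at most $1/4$. A Neumann series on Lipschitz functions modulo constants gives a $\frac43$-Lipschitz $\psi_z$ with $\psi_z+T_z\psi_z=\varphi+\text{const}$. Take $F(x,y,z)=\psi_z(y)-T_z\psi_z(x)$. The identity follows, and the exponential bound is Gaussian concentration conditional on $(x,z)$. □

Let $P$ be the kernel of one iteration of Algorithm 2, and put $\mathcal E(f)=\langle f,(I-P)f\rangle$ in $L^2(\pi)$. Then $\mathcal E=\frac12\int_0^1\mathcal E_t\,dt$, where $\mathcal E_t(f)=\frac12\int(f(y)-f(x))^2d\nu_t$. The next lemma transfers inequalities from the Langevin diffusion to $P$.

**Lemma 3.3** (Smoothing). *Let $f\ge0$ be bounded and vanish outside $K$, and put $\mathcal E^+=\mathcal E(f)+e^{-L}\|f\|_2^2$. There is a compactly supported Lipschitz function $u$ with*

$$\int|\nabla u|^2d\pi\le C\mathcal E^+,\qquad\|f-u\|_2^2\le Cs^2D\,\mathcal E^+.$$

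*Proof.* Put $a_0=1/20$ and $K_t=\{x\in K:a_0/2<|\mu_t(x)|\le2a_0\}$. We first bound the mass of $f^2$ on $K_t$.

Extend $\mu_t$ from $K^+$ to a $C\varepsilon$-Lipschitz function on $\mathbb R^d$, and let $F$ be its splitting. Call $(x,y,z)$ *regular* if $|R_t(x,y)-\mu_t(x)|\le a_0/4$ and $|F(x,y,z)|\le a_0/4$. For small $c_*$, a proposal from $K^+$ is regular with probability at least $1-2e^{-L}$. If also $|\mu_t(x)|\le2a_0$, it is regular and accepted with probability at least $3/4$.

Suppose that $x,y\in K$ and that both $(x,y,z)$ and $(y,x,z)$ are regular. Antisymmetry of $R_t$ gives $|\mu_t(x)+\mu_t(y)|\le a_0/2$. The splitting gives $|\mu_t(x)-\mu_t(y)|\le a_0/2$. Hence $x\notin K_t$.

Integrate $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ against $\nu_t$ over regular triples with $x\in K_t$. In the last term either $f(y)=0$, or $y\in K$ and $(y,x,z)$ is not regular. By symmetry of $\nu_t$,

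$$\tfrac34\int_{K_t}f^2d\pi\le4\mathcal E_t(f)+4e^{-L}\|f\|_2^2. \tag{5}$$

Choose $t_0\in[1/2,1]$ with $\mathcal E_{t_0}(f)\le4\mathcal E(f)$. If $x\in K$ and $|\mu_{t_0}(x)|>a_0$, then by Lemma 3.1 the set of $t$ with $x\in K_t$ has measure at least $c/(s^2D)$. Integrating (5) over $t$ gives

$$\int_{\{|\mu_{t_0}|>a_0\}}f^2d\pi\le Cs^2D\,\mathcal E^+. \tag{6}$$

Let $\omega$ be $0$ on $[0,\frac13]$, $1$ on $[\frac23,1]$, and linear in between. Define

$$\tilde u(x)=\int_0^\infty\omega\big(Q_{t_0}(x,\{f>r\})\big)\,dr,\qquad e(x)^2=\mathbb E\big[\alpha\,(f(y)-f(x))^2\big],$$

using the step $t_0$, so that $\int e^2d\pi\le8\mathcal E(f)$. For every set $E$ the function $Q_{t_0}(\cdot,E)$ is $1$-Lipschitz, because the proposal mean is $1$-Lipschitz and $t_0\ge1/2$.

Where the acceptance probability is at least $3/4$, we have

$$Q_{t_0}\big(x,\{|f-f(x)|>4e(x)\}\big)\le\tfrac14+\tfrac1{16}<\tfrac13 .$$

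There the integrand defining $\tilde u$ is locally constant unless $|r-f(x)|\le4e(x)$. It follows that $|\tilde u-f|\le4e$ and $|\nabla\tilde u|\le24e$. Finally put

$$u=\tilde u\cdot\min\{1,(2-|\mu_{t_0}|/a_0)_+\}\cdot(1-\operatorname{dist}(\cdot,K))_+ .$$

Almost everywhere, $|\nabla u|\le C(e+f1_{K_{t_0}})$ and $|f-u|\le4e+f1\{|\mu_{t_0}|>a_0\}$. Now apply (5) and (6). □

### 3.2 One block

Let $P_K$ be $P$ killed on leaving $K$. It is self-adjoint, and $0\le P_K\le I$ because $P$ is lazy. For $\Psi\ge0$, let $\|\Psi\|_*$ be the operator norm on $L^2(K,\pi)$ of the kernel $P_K^k(x,dy)\Psi(x,y)$. This quantity is monotone and subadditive, and $\|\Psi\Psi'\|_*^2\le\|\Psi^2\|_*\|\Psi'^2\|_*$.

**Lemma 3.4.** *In standard coordinates, put $Z=y-x$ and $G=(I+(kS)^{-1})^{-1}$. For unit vectors $v$, $\rho\in(0,1)$ and $r\ge1$:*

1. $\|1\{|v\cdot Z|\le\rho\sqrt{v^TGv}\}\|_*\le C(\rho+\varepsilon^2)^{1/2}$;
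2. $\|\exp(c(v\cdot Z)^2/(ks))\|_*\le2$;
3. $\|1\{|v\cdot Z|>3r\}\|_*\le C(1/r+\varepsilon^2)^{1/2}$.

*Proof.* If $\|f_0\|_2=1$, then $\mathcal E(P_K^kf_0)\le1/k$ by the spectral theorem. Apply Lemma 3.3 to $P_K^kf_0$ for bounded $f_0\ge0$, and note that $s^2D/k\le\varepsilon^2$. This gives the following implication for any set $E$, written in standard coordinates:

$$\int_Eu^2d\pi\le\rho\int(u^2+k\nabla u^TS\nabla u)\,d\pi\ \text{ for all }u\quad\Longrightarrow\quad\|1_EP_K^k\|^2\le C(\rho+\varepsilon^2). \tag{7}$$

*Part 1.* Let $\sigma^2=v^TGv$ and $w=Gv/\sigma$. Then $v\cdot w=\sigma$ and $|w|^2+w^T(kS)^{-1}w=1$. Along a line in direction $w$ we therefore have $U''\le1$ and $u'^2\le k\nabla u^TS\nabla u$.

Put $\phi=ue^{-U/2}$ on this line. Integration by parts gives $\int\phi'^2\le\int u'^2e^{-U}+\frac12\int\phi^2$. Also $\sup\phi^2\le\frac12\int(\phi^2+\phi'^2)$. A slab $E_j=\{j\rho\sigma\le v\cdot x<(j+1)\rho\sigma\}$ meets the line in a parameter interval of length $\rho$, so (7) applies to it. The kernel in part 1 is dominated by $\sum_{|i-j|\le1}1_{E_i}P_K^k1_{E_j}$, whose norm is at most $3\sup_i\|1_{E_i}P_K^k\|$.

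*Part 2.* We use Davies' method [6]. Let $\varphi$ be $1$-Lipschitz in proposal coordinates, and write $\delta\varphi=\varphi(y)-\varphi(x)$. Let $P_\theta$ have kernel $P_K(x,dy)e^{\theta\delta\varphi}$. Lemma 3.2, Cauchy-Schwarz and symmetry give

$$\int|f(x)f'(y)|\,e^{\theta\delta\varphi}d\nu_t\le e^{2\theta^2}\|f\|_2\|f'\|_2 .$$

Hence $\|P_\theta\|\le1+e^{2\theta^2}$, and the kernel $P_Ke^{2|\delta\varphi|}$ has bounded norm.

For $|\theta|\le1$ it follows that $P_\theta=P_K+\theta N+O(\theta^2)$, with $N$ bounded and antisymmetric. Since $\langle f,Nf\rangle=0$ and $0\le P_K\le I$,

$$\|(P_K+\theta N)f\|_2^2\le\|P_Kf\|_2^2+\|f-P_Kf\|_2^2+2\theta^2\|Nf\|_2^2\le(1+C\theta^2)\|f\|_2^2 .$$

Thus $\|e^{\theta\delta\varphi}\|_*=\|P_\theta^k\|\le e^{Ck\theta^2}$ for all $\theta$. Averaging over a Gaussian $\theta$ gives

$$\|\exp(c(\delta\varphi)^2/k)\|_*\le2. \tag{8}$$

The function $v\cdot x$ is $\sqrt s$-Lipschitz in proposal coordinates, which proves part 2.

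*Part 3.* In standard coordinates split $x=(x',x'')$, where $x'$ corresponds to the eigenvalues of $S$ that are at most $r/k$. Let $\varphi(x)=\mathbb E_\pi[v\cdot X\mid X'=x']$. For a unit direction $w$ in the $x'$ space,

$$\partial_w\varphi=v\cdot w-\operatorname{Cov}(v\cdot X,\partial_wU\mid x').$$

The conditional Poincaré inequality bounds this by $1+\beta$. So $\varphi$ is $2\beta\sqrt{r/k}$-Lipschitz in proposal coordinates, and (8) gives $\|1\{|\delta\varphi|>r\}\|_*\le2e^{-cr}$.

The set $E=\{|v\cdot x-\varphi(x)|>r\}$ has conditional probability at most $\beta/r^2$ given $x'$. Subtracting from $u$ its conditional mean gives

$$\int_Eu^2d\pi\le\frac{2\beta}{r^2}\int u^2d\pi+\frac{2\beta}r\int k\nabla u^TS\nabla u\,d\pi,$$

so (7) applies. If $|v\cdot Z|>3r$, then $x\in E$, or $y\in E$, or $|\delta\varphi|>r$. This proves part 3. □

### 3.3 Proof of Theorem 2.2

We take $h=s/\Lambda$, $k=\lceil2C_1/h\rceil$ and $B=2\lceil C_2D\rceil$. The large constants $C_1$, $\Lambda\ge\beta$ and $C_2$ are chosen below, in that order. Then $m\le CD/s\le CD^{4/3}L^{2/3}$, and $m\le e^{L/5}$. Suppose that a window starts with $\Gamma\le\Lambda I$ in standard coordinates and $U(x_*)\le D-4dL$, so that (3) holds.

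**The cold start.** Let $\mathcal G$ be the event that, during the window:

- no $t$ lies in $(0,e^{-L})$, and every $|\xi|^2\le D$;
- the first move occurs at a time $\tau\le m/2$;
- every state lies in $K$ and satisfies $U\le U(x_*)+4dL$.

The first requirement fails with probability at most $2me^{-L}$. By Lemma 3.1, steps with $0<t\le c/(s^2D)$ are accepted with probability at least $3/4$. So the second fails with probability at most $\exp(-cm/(s^2D))\le e^{-L}$.

A move from $x_*$ with $t\ge e^{-L}$ has Lebesgue density at most

$$e^{U(x_*)-U(y)}q_t(y,x_*)\le e^{U(x_*)+dL/2}e^{-U(y)}.$$

On the event that this first move occurs at time $j$, the same bound holds for all later states, by invariance of $\pi$. Steps from $K$ with $|\xi|^2\le D$ have length at most $2\sqrt D$, so $m$ of them cannot leave the ball defining $K$. That ball has volume at most $e^{2dL}$. The third requirement therefore costs at most $m^2e^{-dL}$, and $\mathbb P(\mathcal G^c)\le4me^{-L}$.

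If time $j$ lies in block $b_0\le B/2$, the same density and volume bounds give

$$\mathbb E\Big[\prod_{b>b_0}\Psi(X_{(b-1)k},X_{bk});\ \tau=j,\ \mathcal G\Big]\le e^D\|\Psi\|_*^{B-b_0}. \tag{9}$$

Write $\Gamma'$ for the updated matrix. We bound it in standard coordinates.

**The lower bound.** Choose $\rho$ so that the norm in part 1 of Lemma 3.4 is at most $1/40$. Fix $v$ with $v^TGv=1$, and apply (9) to $\Psi=\exp(3\cdot1\{|v\cdot Z|\le\rho\})$, for which $\|\Psi\|_*\le e^{1/2}$. By Markov's inequality, the probability that $\mathcal G$ holds and fewer than $B/4$ blocks have $|v\cdot Z_b|>\rho$ is at most $me^{D-B/2}$.

Take a union bound over an $e^{-L}$-net of such $v$ in the $G$-norm, of size at most $e^D$. On $\mathcal G$ we have $Z_b^TG^{-1}Z_b\le8\beta D+4kD$, so passing from the net to an arbitrary $v$ changes $v\cdot Z_b$ by less than $\rho/2$. Thus $\Gamma'\ge\rho^2G/32$. With $C_1=32/\rho^2$ this yields

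$$\Gamma'^{-1}\le C_1I+\tfrac12\Gamma^{-1}. \tag{10}$$

**The upper bound.** For a unit vector $v$ put $Y=(v\cdot Z)^2/\Lambda$. Since $ks\le3C_1\Lambda$, parts 2 and 3 of Lemma 3.4 give $\|e^{cY/C_1}\|_*\le2$ and

$$\|Y\|_*\le9r^2/\Lambda+CC_1(1/r+\varepsilon^2)^{1/4}.$$

Choose $r$ and then $\Lambda$ to make this at most $1/4$. For a small constant $\eta>0$ we then have $\|e^{\eta Y}\|_*\le e^{\eta/2}$. By (9), the probability that $\mathcal G$ holds and $\sum_{b>b_0}Y_b>3B/4$ is at most $me^{D-\eta B/4}$.

Block $b_0$ contributes at most $8\beta D/\Lambda\le B/4$, and earlier blocks contribute nothing. So $v^T\Gamma'v\le\Lambda/2$. A union bound over a $1/4$-net of the sphere gives

$$\Gamma'\le\Lambda I. \tag{11}$$

**Iteration.** For large $C_2$, the event $\mathcal G$ and the bounds (10) and (11) hold together with probability at least $1-5me^{-L}$. The choice of $D$ preserves (3) through all $J$ windows. Since $I/\kappa\le\Gamma_0\le\beta I$, with probability at least $1-1/(2d)$ we obtain

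$$(2C_1+1)^{-1}I\le\Gamma_i\le\Lambda I\qquad\text{for }i=J-1,\,J.$$

**The final state.** In the last window, $\pi$ has Poincaré constant at most $C/h$ in proposal coordinates. As $s^2D\le1/h$, Lemma 3.3 gives $\operatorname{Var}_\pi f\le Ch^{-1}\mathcal E^+$.

Let $f_0$ be the density with respect to $\pi$ of $X_{m/2}$, restricted to the requirements of $\mathcal G$ up to that time. Since $\int e^{-U}\le(C/h)^{d/2}$, we have $f_0\le e^{2D}$. The functions $f_j=P_K^jf_0$ satisfy

$$\|f_{j+1}\|_2^2\le\|f_j\|_2^2-\mathcal E(f_j)\le(1+e^{-L})\|f_j\|_2^2-ch(\|f_j\|_2^2-1).$$

For large $C_2$ this gives $\|f_{m/2}\|_2^2\le1+Ce^{-L}/h$. Also $\int f_{m/2}\,d\pi\ge1-4me^{-L}$. Hence $\|f_{m/2}-1\|_2^2\le Cme^{-L}$, which proves the total variation bound.

**RWM.** Take $s=c/D$. On $K^+$ we have $\mathbb E|R_t|\le|g|+sd/2\le1/4$, so every step has acceptance probability at least $3/4$ and Lemma 3.1 is not needed. Lemma 3.2 holds with the drift omitted. Lemma 3.3 holds without the cutoff in $\mu$, and with $1$ in place of $s^2D$. The rest is unchanged, with $s$ in place of $\varepsilon^2$, and $m\le CD/s\le CD^2$. □

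## 4 The lower bound for all trajectory rules

Finding a good $\Gamma$ requires order $d^2\log\kappa$ bits of information about $\Sigma$. We show that a Langevin trajectory supplies only about $d^{2/3}$ bits per iteration.

Whiten the target so that $\Sigma=I$, and within each window use an eigenbasis of $\Gamma$. An iteration with $S=\operatorname{diag}(s_j)$ has

$$y_j=(1-s_j/2)x_j+\sqrt{s_j}\,\xi_j,\qquad R=\tfrac18\sum_js_j(x_j^2-y_j^2). \tag{12}$$

Let $A$ be its acceptance indicator and $a$ its conditional acceptance probability. Write $\Phi=\sum_js_jx_j^2=\Phi'+\Phi''$, where $\Phi'$ collects the terms with $s_j\le3$. Put $\ell=\log n$. Unindexed sums run over the iterations, and $\zeta$ denotes a variable that is standard normal given the past.

Expanding (12) gives

$$|y|^2-|x|^2+2R=\sum_j\Big\{\xi_j^2-\big(b_j-(1-s_j/2)\xi_j\big)^2\Big\},\qquad b_j=\sqrt{s_j}(1-s_j/4)x_j. \tag{13}$$

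Since $\mathbb E[AR_-]\le1$, this implies $\mathbb E\max|X|^2\le n(d+2)$, the maximum being over the run. On coordinates with $s_j\ge1$, use $\sqrt{s_j}\,x_j=2\xi_j-2(y_j-x_j)/\sqrt{s_j}$. It shows that accepted moves have $\Phi\le C(|\xi|^2+\max|X|^2)$.

So, with probability at least $0.9$, every accepted move has $\Phi\le\Phi_*:=Cnd$. For the next two lemmas we *censor* the chain by rejecting whenever $\Phi>\Phi_*$.

**Lemma 4.1.** $\mathbb E\sum AR_+\le Cn\ell$.

*Proof.* The argument is a form of the fluctuation identity with feedback of [18]. Consider a window of length $m$ started at $x$, and condition on the past and on the rule's random inputs. Each of the $2^m$ acceptance patterns determines all the step sizes. Fix a pattern, and let $y_0=x,y_1,\dots,y_r$ be the accepted states.

We have $\alpha e^{R_+}=e^R$, and

$$\prod_lq_l(y_{l-1},y_l)e^{R(y_{l-1},y_l)}=e^{(|x|^2-|y_r|^2)/2}\prod_lq_l(y_l,y_{l-1}).$$

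Multiply by $e^{(1-\eta)|y_r|^2/2}$, where $\eta=1/(2J)$, and integrate over $y_1,\dots,y_r$. The result is $e^{|x|^2/2}(2\pi/\eta)^{d/2}$ times the density at $x$ of $N(0,I/\eta)$ after the unadjusted steps are applied in reverse order.

This Gaussian has covariance at least $I$, because $(I-S/2)^2+S\ge I$. Its density is therefore at most $(2\pi)^{-d/2}$. Bounding rejection probabilities by $1$ and summing over patterns gives

$$\mathbb E\exp\Big(\sum_{\text{window}}AR_++\tfrac{1-\eta}2|X_{\rm end}|^2\Big)\le2^m\eta^{-d/2}e^{|x|^2/2}.$$

Let $w_i$ be the expected sum over window $i$, and let $e_i=\frac12\mathbb E|X_{\rm end}|^2$ for that window, with $e_0=0$. Jensen's inequality gives

$$w_i+(1-\eta)e_i\le m_i\log2+\tfrac d2\log(2J)+e_{i-1}.$$

Multiply by $(1-\eta)^{i-1}\ge1/2$ and sum over $i$, using $Jd\le n$. □

**Lemma 4.2.** $\mathbb E\sum A\Phi'\le Cd^{2/3}n\ell^{3/2}$ *and* $\mathbb E\sum A\sqrt{\Phi''}\le Cn\ell^{3/2}$.

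*Proof.* Condition on the past before an uncensored iteration. The function $\Omega=\min(1,e^R)+R_+$ has derivative $\alpha$ in $R$, and $\Omega\le1+\Phi_*$. For functions $u_j$ that are bounded with bounded derivative, Gaussian integration by parts gives

$$\mathbb E\Big[\alpha\sum_js_jy_ju_j(y_j)\Big]=4\,\mathbb E[\Omega\delta],\qquad\delta=\sum_j\big(u_j'(y_j)-\xi_ju_j(y_j)/\sqrt{s_j}\big).$$

The terms of $\delta$ are independent and centred. If $\delta$ has sub-Gaussian norm at most $K_0$, splitting at $|\delta|=CK_0\sqrt\ell$ gives

$$\mathbb E[\Omega\delta]\le CK_0\sqrt\ell\,(1+\mathbb ER_+). \tag{14}$$

*The large eigenvalues.* The vector $((1-s_j/2)x_j/\sqrt{s_j})_{s_j>3}$ has length at least $\sqrt{\Phi''}/6$. Let $v$ be its direction, and take the constants $u_j=v_js_j^{-3/2}$, with $u_j=0$ for $s_j\le3$. Then $K_0\le C$, and we obtain $a\sqrt{\Phi''}\le C\sqrt\ell(1+\mathbb ER_+)$. Since $AR_+=R_+$, Lemma 4.1 gives the second claim.

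*The accepted step sizes.* Put $W(y)=1-e^{-y^2}$, $\tau_j=\min(s_j,3)$ and $\tau=\sum_j\tau_j$. Take $u_j(y)=W(y)/y$ when $s_j\ge d^{-1/3}$, and $u_j=0$ otherwise. Then $K_0\le Cd^{2/3}$, and the omitted $s_j$ sum to at most $d^{2/3}$. Thus (14) and Lemma 4.1 give

$$\mathbb E\sum A\sum_j\tau_jW(y_j)\le Cd^{2/3}n\ell^{3/2}. \tag{15}$$

We next remove $W$ from (15). A Gaussian integral gives

$$\mathbb EW(y_j)=1-(1+2s_j)^{-1/2}\exp\Big(-\frac{(1-s_j/2)^2x_j^2}{1+2s_j}\Big).$$

This is at least $s_j/2+(1-4s_j)W(x_j)$ if $s_j\le1/6$, and at least $0.13$ otherwise. Hence

$$\Xi=\sum_j\big\{(1+100\tau_j)W(y_j)-W(x_j)\big\}$$

has mean at least $\tau/2$. Its variance is at most $C\tau$, since $W$ is bounded and Lipschitz. Therefore $\mathbb E[\alpha\Xi]\ge a\tau/2-\sqrt{Ca\tau}\ge a\tau/4-C$.

Over the accepted moves of one window, $\sum_j(W(y_j)-W(x_j))$ telescopes to at most $d$. With (15) this gives

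$$\mathbb E\sum A\tau\le Cd^{2/3}n\ell^{3/2}. \tag{16}$$

*The small eigenvalues.* For $s_j\le3$ we have $b_j^2\ge s_jx_j^2/16$. So (13) implies

$$|y|^2-|x|^2\le-\Phi'/32+2\zeta^2+\sum_j\tau_j\xi_j^2+2R_- .$$

The left side has nonnegative sum over accepted moves, because the chain starts and restarts at $0$. Also $\mathbb E[\alpha\sum_j\tau_j\xi_j^2]\le a\tau+\sqrt{6a\tau}$. The first claim now follows from (16). □

*Proof of Theorem 2.3.* Define a reference law $\mathbb Q$ by running the same rule, with each iteration of positive step size replaced by the kernel

$$\tfrac13\big(\delta_x+N(x,S)+N(x,\Phi_*S)\big).$$

This law does not depend on the target.

A rejection contributes at most $\log3$ to the log likelihood ratio of the true chain against $\mathbb Q$. Consider an accepted move with $\Phi\le\Phi_*$. Comparison with the second component bounds its contribution by $\log3+\Phi/4+\zeta^2/2$. Comparison with the third bounds it by $Cd\ell$. So every such iteration contributes at most

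$$C+\zeta^2+A\big(\Phi'+C\sqrt{d\ell\,\Phi''}\big).$$

The true and censored chains agree with probability at least $0.9$. By Lemma 4.2 and Markov's inequality, the log likelihood ratio is at most $T=Cd^{2/3}n\ell^2$ with probability at least $0.8$. Hence, for every $\Sigma$ and every event $E$,

$$\mathbb P_\Sigma(E)\le0.2+e^T\,\mathbb Q(E). \tag{17}$$

Split $x=(x_1,x_2)$ into $p=\lfloor d/2\rfloor$ and $p'=d-p$ coordinates. Let $M$ be uniform on the operator-norm unit ball of $p'\times p$ matrices, and put

$$U_M(x)=\tfrac18\big(|x_2-Mx_1|^2+16|x_1|^2/\kappa\big).$$

The corresponding covariances lie between $I$ and $\kappa I$ and have equal determinants. If one matrix $\Gamma$ has $\operatorname{cond}(\Gamma)\le\kappa^{1/4}$ for both $M$ and $M'$, it follows that $U_{M'}\le\kappa^{1/2}U_M$. Evaluating at $(x_1,Mx_1)$ gives $\|M-M'\|\le4\kappa^{-1/4}\le\kappa^{-1/8}$.

A fixed $\Gamma$ therefore works for a set of $M$ of probability at most $\kappa^{-pp'/8}$. Averaging (17) over $M$ shows that success requires $0.3\le e^T\kappa^{-pp'/8}$. Thus $T\ge cd^2\log\kappa$, as claimed.

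For RWM, let $\mathbb Q$ accept each proposal by a fair coin. The likelihood ratio is at most $2^n$, and the same averaging applies. This is the counting argument used for comparison-based optimisation in [20]. □

## 5 The sample covariance rule

Directions that have not mixed behave like a random walk. The sample covariance of a high-dimensional random walk has eigenvalues decaying like $j^{-2}$ (see [1]). So only about $\sqrt m$ new directions become large enough to mix in the next window of length $m$. We now prove this for the Metropolis chain.

*Proof of Theorem 2.5.* Whiten the target and use the notation (12). The regularising term becomes $\lambda\operatorname{diag}(1,d^{-2},\dots,d^{-2})$. Constants may depend on $b$.

Put $m_{J+1}=(cd/\log d)^2$ and $\theta_i=1/(8m_i)$, so that $\theta_i\ge2d^{-2}$. Let $N_i$ be the number of eigenvalues of $\Gamma_{i-1}$ above $\theta_i\|\Gamma_{i-1}\|$. Then $N_1=1$. We show that, with probability at least $1-1/d$,

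$$N_{i+1}\le N_i+C(\sqrt{m_i}+\sqrt{m_{i+1}})\log d\qquad\text{for all }i\le J. \tag{18}$$

For small $c$, (2) then gives $N_{J+1}<d$, which proves the theorem.

**Step 1: the size of the state.** For $s_j\le b$ and a small constant $c_1$, a Gaussian integral gives $\mathbb Ee^{c_1y_j^2}\le e^{c_1x_j^2}+C$. Given the other coordinates, $\alpha$ decreases in $y_j^2$, so $\mathbb E[\alpha e^{c_1y_j^2}]\le a\,\mathbb Ee^{c_1y_j^2}$. Thus $e^{c_1X_j^2}$ has drift at most $C$.

By the maximal inequality for supermartingales, each $X_j^2$ rises by at most $C\log d$ during a window, except with probability $d^{-4}$. Since $J\le c\sqrt d/\log d$, we have $|X|^2\le d^{3/2}$ throughout the run, except with probability $d^{-2}$.

**Step 2: the possible acceptance patterns.** Fix a window, with $m=m_i$ and $\Gamma=\operatorname{diag}(\gamma_j)$. Call coordinate $j$ *slow* if $\gamma_j\le\theta_i\|\Gamma\|$. Slow coordinates have $s_j\le1/(2m)$. Their contribution to $R$ has conditional mean absolute value at most

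$$C\big(m^{-3/2}|x|+m^{-2}(|x|^2+d)\big)\le Cm^{-1/2}.$$

Implement acceptance with uniform variables, and call an iteration *exceptional* if omitting the slow contribution to $R$ would change the decision. Except with probability $e^{-\sqrt m}$, at most $C\sqrt m$ iterations are exceptional.

Condition on the past, the uniforms, the rule's random inputs, and the noise in the other coordinates. The set of exceptional times then determines every step size and every decision. Let $\eta_k$ be the step size at iteration $k$ if the move is accepted, and $0$ otherwise. There are at most $\exp(C\sqrt m\log d)$ candidates for the sequence $(\eta_k)$, and the list of candidates does not depend on the slow noise.

**Step 3: one candidate.** For fixed $(\eta_k)$, the slow states $Z_1,\dots,Z_m$ have independent Gaussian coordinates given $Z_1$. For $k\ge2$ put $w_k=\min(k-1,m-k+1)$, and define

$$V=\max_{1\le p\le m/2}\ \frac pm\sum_{k:\,w_k\ge p}\eta_k .$$

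Then $\sum_{k\ge2}\eta_k\le mV$ and $\sum_{k\ge2}\eta_kw_k/m\le CV\log d$.

Order the slow eigenvalues decreasingly. Let $u=\lceil C'\sqrt m\log d\rceil$ with $C'$ large, and put $T=\sum_{j\text{ slow}}\min(\gamma_j,\gamma_u)\ge u\gamma_u$. We may assume that $V>0$ and that there are more than $u$ slow coordinates, since otherwise (20) below is immediate.

First we bound the sample covariance $\hat C$ from below. For the maximising $p$, let $Y$ be the mean of the last $p$ slow states minus the mean of the first $p$. Cauchy-Schwarz gives $|Y|^2\le4(m/p)\|\hat C\|$. All products of the factors $1-\eta_k\gamma_j/2$ lie in $[3/4,1]$, so $\operatorname{Var}Y_j\ge\frac9{16}\gamma_jVm/p$. The events $Y_j^2\ge\operatorname{Var}Y_j$ are independent, and each has probability at least $0.3$. Hoeffding's inequality, with weights $\min(\gamma_j,\gamma_u)$, gives

$$\|\hat C\|\ge c'TV \tag{19}$$

except with probability $e^{-c'u}$.

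Next we approximate the path by a subspace. Let $r=\lceil\sqrt{m_{i+1}}\rceil$. Partition $\{1,\dots,m\}$ into at most $Cr\log d$ intervals $I$ with $|I|-1\le w_k/r$ for every $k\in I$ other than its first point. This is done by letting the lengths grow geometrically from both ends.

On the coordinates $j>u$, split $Z_k$ into its conditional mean and its centred part $Z_k^\circ$. For $k<l$ we have $\operatorname{Var}(Z^\circ_{l,j}-Z^\circ_{k,j})\le2\gamma_j(\eta_{k+1}+\dots+\eta_l)$. Consider the Gaussian quadratic form

$$\frac1m\sum_I\sum_{l\in I}|Z_l^\circ-Z^\circ_{\min I}|^2 .$$

It is a sum of independent forms, one for each coordinate, with means at most $C\gamma_jV\log d/r$. Its trace is therefore at most $CTV\log d/r$, and its operator norm is at most $1/u$ times this bound. So it is at most $CTV\log d/r$, except with probability $e^{-u}$.

The conditional mean is $\prod_{l=2}^k(I-\eta_l\Gamma/2)Z_1$. Put $\bar\eta=\sum_{l\ge2}\eta_l$. For $j>u$ we have $\bar\eta\gamma_j\le\min(1/2,mTV)$. Truncating the polynomial in $\Gamma$ at degree $q$ therefore leaves a squared error of at most $16^{-q}mTV|Z_1|^2$. This is at most $TV/r$ when $|Z_1|^2\le d^{3/2}$ and $q=\lceil C\log d\rceil$.

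Let $\mathcal V$ be spanned by the first $u$ slow axes, the vectors $Z^\circ_{\min I}$, and $Z_1,\Gamma Z_1,\dots,\Gamma^qZ_1$. Using (19), we obtain

$$\dim\mathcal V\le u+Cr\log d,\qquad\frac1m\sum_k\operatorname{dist}(Z_k,\mathcal V)^2\le\frac{C\log d}r\,\|\hat C\|. \tag{20}$$

**Step 4: counting eigenvalues.** For large $C'$, a union bound over the candidates shows that (20) holds for the actual path, except with probability $d^{-2}$. The compression of $\hat C$ to the orthogonal complement of $\mathcal V$ in the slow space then has at most $C\log d/(r\theta_{i+1})\le Cr\log d$ eigenvalues above $\theta_{i+1}\|\hat C\|/2$.

The regularising term is at most $\lambda d^{-2}\le\lambda\theta_{i+1}/2$ on a hyperplane. So the quadratic form of $\Gamma_i$ is at most $\theta_{i+1}\|\Gamma_i\|$ on a subspace of codimension at most $N_i+u+Cr\log d+1$. This is (18), and a union bound over the windows completes the proof. □

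## 6 Concluding Remarks

For the targets of Condition 2.1, order $\log\kappa$ restarted windows of length about $d^{4/3}$ are enough to learn $\Sigma$ within a constant factor. For Gaussian targets, no trajectory rule for Algorithm 1 improves the total by more than logarithms. Langevin proposals therefore keep their advantage of $d^{2/3}$ over random walk proposals when the cost of adaptation is included. Whether an algorithm realises this advantage depends on its covariance estimator. With geometric windows the sample covariance can lose all of it, and lagged increments restore it.

The constants in Theorem 2.2 are not practical, and its step size is set from $\beta$, $d$ and $\kappa$. It would be useful to prove the same bound with $h$ tuned from the acceptance rate. We have also not determined the exact cost of the sample covariance rule under its best schedule; Theorem 2.5 gives only a lower bound.

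## A Proof of Lemma 3.1

Put $w=y-x=-tg(x)/2+\sqrt t\,\xi$ and $\delta=g(y)-g(x)$. As in Theorem 3.0.8 of [13],

$$R_t=U(x)-U(y)+\tfrac12w\cdot(g(x)+g(y))-\tfrac t8\big(|g(y)|^2-|g(x)|^2\big).$$

With $r_0=H(x)w-\delta$ and $r_1=H(y)w-\delta$, its partial gradients are

$$\nabla_xR_t=\tfrac12r_0+\tfrac t4H(x)g(x),\qquad\nabla_yR_t=\tfrac12r_1-\tfrac t4H(y)g(y).$$

We use the Gaussian inequality $\|F-\mathbb EF\|_p\le C\sqrt p\,\|\nabla F\|_p$ for $p\ge2$ [14]. For $2\le p\le L$, (4) gives

$$\|w\|_p\le C\sqrt D,\qquad\|\delta\|_p\le Cs\sqrt D,\qquad|H(x)g(x)|+\|H(y)g(y)\|_p\le C\varepsilon,$$

and $|\nabla\Delta U|\le\beta s^{3/2}\sqrt d\le C\varepsilon$.

For $\theta\in[0,1]$, integration by parts gives

$$\mathbb E[H(x+\theta w)w]=-\tfrac t2\mathbb E[H(x+\theta w)]g(x)+\theta t\,\mathbb E\nabla\Delta U(x+\theta w)=O(\varepsilon).$$

Since $\delta=\int_0^1H(x+\theta w)w\,d\theta$, the means of $\delta$, $r_0$ and $r_1$ are $O(\varepsilon)$.

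The derivatives of $r_0$ and $r_1$ in $w$ are $H(x)-H(y)$ and $\nabla^3U(y)[w]$. Both have Frobenius norm at most $\beta s^{3/2}|w|$. The Gaussian inequality with $p=2$, summed over components, gives $\|r_i\|_2\le C\varepsilon$. Applying it to $|r_i|$ then gives $\|r_i\|_p\le C\sqrt p\,\varepsilon$.

It follows that $\|\nabla_yR_t\|_p\le C\sqrt p\,\varepsilon$, and hence $\|R_t-\mu_t\|_p\le Cp\varepsilon$. Taking $p=L$ proves the first claim. The second follows from

$$\nabla\mu_t=\mathbb E\big[\nabla_xR_t+(I-tH(x)/2)\nabla_yR_t\big].$$

For the third claim, the heat equation gives

$$\partial_t\mu_t=\mathbb E\Big[-\tfrac18\big(2g(x)\cdot\delta+|\delta|^2\big)-\tfrac12g(x)\cdot\nabla_yR_t+\tfrac12\Delta_yR_t\Big].$$

The first two terms are $O(s^2D)$, because $|g(x)|\varepsilon\le Cs^2D$. For the last term,

$$\Delta_yR_t=\tfrac12w\cdot\nabla\Delta U(y)-\tfrac t4\big(g(y)\cdot\nabla\Delta U(y)+\|H(y)\|_F^2\big),$$

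and

$$\mathbb E[w\cdot\nabla\Delta U(y)]=-\tfrac t2g(x)\cdot\mathbb E\nabla\Delta U(y)+t\,\mathbb E\Delta^2U(y).$$

By (4) all these expectations are $O(s^2D)$. Finally, $\mu_t\to0$ as $t\to0$ by dominated convergence. □
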